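# Brownian Restless Bandits without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Brownian restless bandit problem of Slivkins and Upfal (2008), the expected reward of each of $k$ arms is a reflected Brownian motion of volatility at most $\sigma$, and playing an arm reveals its current value. For independent arms and $k<\sigma^{-\gamma}$, $\gamma<\frac12$, they obtain steady-state regret $\tilde O(k\sigma^2)$. They also conjecture that independent arms are the hardest case.

We remove the independence assumption and let the correlations between arms be chosen adversarially as a function of the past. The bound $\tilde O(k\sigma^2)$ still holds, for every $k$, provided that no two arms move almost in lockstep. Without this proviso the optimal regret is $\tilde\Theta((k\sigma^2)^{2/3})$. For $k=\sigma^{-\gamma}$ with any fixed $0<\gamma<2$, we determine it up to a constant factor: it is $\Theta((k\sigma^2)^{2/3}\log^{1/3}\frac1\sigma)$. In particular, the conjecture is false for this feedback model, already with two arms.

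## 1 Introduction

In a multi-armed bandit (MAB) problem a player repeatedly chooses one of $k$ arms and learns only about the arm chosen. In the *restless* version (Whittle, 1988) all arms keep changing, so information goes stale and exploration never ends. Slivkins and Upfal (2008) modeled gradual change by independent reflected Brownian motions, and measured regret against the arm that is best in each round. Their main theorem concerns the *state-informed* case, in which a play reveals the current expected reward. It gives per-round regret $O(k\sigma^2\log^2\frac1\sigma)$ when $k<\sigma^{-\gamma}$ and $\gamma<\frac12$.

Later work on this kind of feedback has kept the arms independent. Jia et al. (2023) proposed an index that adds a multiple of the square root of the idle time to the last observation, and proved regret $O(\sigma^2\log^3\frac1\sigma)$ for two arms. Kuhn et al. (2015) and Chen et al. (2023) studied autoregressive arms.

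Independence is hard to defend in the usual applications, since routes share links and products share customers. One might expect dependence to be harmless, because a look at one arm then says something about the others. Slivkins and Upfal conjectured this in their introduction. We show that their bound survives a very wide class of dependence but fails in general, and we find the rate that replaces it.

### 1.1 The dynamic MAB problem with dependent arms

The *state* $\mu_i(t)$ of arm $i$ is a Brownian motion on $[0,1]$ with reflection at both ends, volatility $\sigma_i\le\sigma$, and a uniform initial value. In round $t=1,2,\dots$ an algorithm picks an arm $i_t$, receives a reward with mean $\mu_{i_t}(t)$, and observes $\mu_{i_t}(t)$.

We work with the *depth* $y_i=1-\mu_i$ and write $y^*=\min_i y_i$. An arm of depth $y^*$ is called *best*. The *steady-state regret* is
$$\bar R=\limsup_{t\to\infty}\ \sup_{t_0}\ \frac1t\sum_{u=t_0+1}^{t_0+t}\mathbb E\,[\,y_{i_u}(u)-y^*(u)\,].$$

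Each $y_i(t)$ is uniform on $[0,1]$, and
$$dy_i=\sigma_i\,dW_i+dU_i-dD_i. \tag{1.1}$$
Here $W_i$ is a standard Brownian motion, and $U_i,D_i$ are continuous non-decreasing processes that grow only when $y_i=0$ and $y_i=1$, respectively. Started from $x$, the process has the law of $\|x+\sigma_iB\|$, where $B$ is a standard Brownian motion and $\|\cdot\|$ is the distance to $2\mathbb Z$.

**Definition 1.1.** A *coupling* is any joint law of $(y_1,\dots,y_k)$ with these marginals. It is *adapted* if there is one filtration $(\mathcal F_t)$ to which all $y_i$ are adapted and in which every $W_i$ is a Brownian motion. It is *$\eta$-separated*, $0<\eta\le1$, if it is adapted and the quadratic variations satisfy $d\langle y_i-y_j\rangle\ge\eta\sigma^2dt$ for all $i\ne j$.

Adapted couplings are called co-adapted in probability theory (see Burdzy and Kendall, 2000). The condition says only that the past of the other arms does not predict an arm's future noise. The correlations may be any function of the history. When all volatilities equal $\sigma$, separation means that the instantaneous correlations never exceed $1-\eta/2$.

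The states are independent of the algorithm's coins and of the reward noise. Our algorithms know $k$ and $\sigma$, and nothing about the coupling. Throughout, $k\ge2$, $\sigma\le\frac13$ and $\ell=\log\frac1\sigma$. The constants in the numbered statements are absolute.

### 1.2 Results: separated arms

**Theorem 1.2.** *For every $k$ there is an algorithm whose steady-state regret is*

*(a) $O(k\sigma^2\ell^2)$ for every coupling in which the states at each fixed time are independent;*

*(b) $O(k\sigma^2\ell^3/\eta)$ for every $\eta$-separated coupling.*

Part (a) contains the theorem of Slivkins and Upfal, without the restriction on $k$. The main point is part (b), where the joint law of the states is unknown. We prove that an adversary who controls the correlations still cannot keep many arms close to the best one for long.

### 1.3 Results: adapted couplings

Our main result needs no separation.

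**Theorem 1.3.** *Suppose $k\sigma^2\le\ell^{-4}$. There is an algorithm whose steady-state regret is $O((k\sigma^2)^{2/3}\,\ell^{1/3})$ for every adapted coupling.*

Now all arms can stay close together indefinitely, and we cannot afford to resolve every doubt about which one is best. However, $(y^*)^2-\sigma^2t$ is a supermartingale, and this limits how much the best arm can be overtaken in the long run. The algorithm therefore holds occasional *races* among the plausible arms and stays with the survivors. Races are shorter near the upper boundary, where overtaking is easier.

**Theorem 1.4.** *There is a constant $c_0>0$ with the following property. If $k\sigma^2\le c_0$, then there is an adapted coupling, with independent initial states and all volatilities equal to $\sigma$, on which every algorithm has steady-state regret*
$$\Omega\Big((k\sigma^2)^{2/3}\,\log^{1/3}\min\{k,\tfrac1{k\sigma^2}\}\Big).$$
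*This holds even if the algorithm knows the coupling.*

For each fixed $\varepsilon>0$, the two bounds match up to a constant when $\sigma^{-\varepsilon}\le k\le\sigma^{-2+\varepsilon}$. For two arms, dependence raises the regret from $\tilde O(\sigma^2)$ to $\Omega(\sigma^{4/3})$. This refutes the conjecture in the state-informed case.

### 1.4 What do general-purpose algorithms give?

Results on non-stationary bandits with noisy feedback need no independence, but they give much weaker bounds here. The variation-budget bound of Besbes et al. (2014) yields per-round regret $\tilde O((k\sigma)^{1/3})$. The bound for Hölder-continuous rewards (Suk, 2024), with exponent $\frac12$, yields $\tilde O((k\sigma^2)^{1/4})$.

### 1.5 Extensions and open questions

For couplings that need not be adapted, we show that the optimal regret is $\tilde\Theta((k\sigma^2)^{1/2})$. We also show that a single algorithm attains all of our upper bounds at once.

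For constant $k$, Theorems 1.3 and 1.4 differ by a factor $\ell^{1/3}$. We have not determined the best dependence on $\eta$ and $\ell$ in Theorem 1.2(b), and we do not treat state-oblivious feedback.

### 1.6 Organization of the paper

Sections 2, 3 and 4 prove Theorems 1.2, 1.3 and 1.4, and Section 5 contains the extensions. We use standard stochastic calculus (Revuz and Yor, 1999). In particular, a continuous martingale $M$ with $M_0=0$ and $\langle M\rangle\le v^2$ satisfies
$$\Pr[\sup|M|\ge x]\le2e^{-x^2/2v^2}. \tag{1.2}$$

## 2 The dynamic MAB problem with separated arms

Regret never exceeds 1. So in all upper bounds we may assume that $k\le\sigma^{-2}$ and that $\sigma$ is below a small constant. Our algorithms restart every $T=\lceil\sigma^{-4}\rceil$ rounds. It suffices to bound the expected regret in one such *epoch*, and we shift time so that it starts at 0. Put
$$z=12\sqrt\ell,\qquad b(s)=z\sigma\sqrt s.$$

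**Definition 2.1.** In a given round, the *age* $s_j$ of arm $j$ is the time since it was last played, and $x_j$ is the depth seen then. Its *index* is $x_j-3b(s_j)$. The *candidate* is an arm of smallest index, and $I$ denotes that index. All ties are broken by a fixed rule.

**Algorithm 2.2.** *Begin each epoch by playing every arm once. After that, always play the candidate.*

Up to tuning, this is the index of Jia et al. (2023). We borrow two devices from Slivkins and Upfal: spreading the regret of a play over an idle period, and arguing deterministically on a likely event.

Call the epoch *well-behaved* if every $y_i$ oscillates by at most $b(s)$ on every interval $[t,t+s]\subseteq[0,2T]$ with integer endpoints. By (1.2), this fails with probability at most $8kT^2e^{-z^2/8}=O(\sigma^8)$, whatever the coupling.

**Claim 2.3.** *Suppose the epoch is well-behaved, and the candidate $i$ in round $t$ has age $s$. Then*
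$$I\le y^*(t)\le y_i(t)\le I+4b(s),$$
*and every best arm $j$ satisfies $x_j+b(s_j)\le I+8b(s)$.*

*Proof.* We have $y_i(t)\le x_i+b(s)=I+4b(s)$. For a best arm $j$, we have $I\le x_j-3b(s_j)\le y^*(t)-2b(s_j)$. This proves the first assertion and shows that $2b(s_j)\le4b(s)$. Hence $x_j+b(s_j)\le y^*(t)+2b(s_j)\le I+8b(s)$. □

Let $G_i=y_i-\min_{j\ne i}y_j$. The following lemma takes the place of independence.

**Lemma 2.4** (The Crowding Lemma)**.** *For an $\eta$-separated coupling and any $\Delta\in[\sigma,1]$,*
$$\mathbb E\int_0^T\#\{i:|G_i(t)|\le\Delta\}\,dt=O(kT\Delta\,\ell/\eta).$$

**Proof of Theorem 1.2.** Work in a well-behaved epoch. Suppose arm $i$ is played in round $t$ at age $s$ and incurs positive regret. By Claim 2.3 this regret is $G_i(t)\le4b(s)$, so $|G_i|\le6b(s)$ throughout $[t-s,t]$.

Spread the regret uniformly over that interval. Its rate is at most
$$\frac{4b(s)}s=\frac{4z^2\sigma^2}{b(s)}\le\frac{24z^2\sigma^2}{\max(|G_i|,\sigma)}.$$
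The idle intervals of an arm do not overlap. So the regret in the epoch is at most
$$k+24z^2\sigma^2\sum_i\int_0^T\frac{dt}{\max(|G_i(t)|,\sigma)}. \tag{2.1}$$

In case (a), $G_i(t)$ has density at most 1, so each integrand has mean $O(\ell)$. In case (b), write the integrand as $1+\int_\sigma^1\Delta^{-2}\mathbf 1\{|G_i|\le\Delta\}\,d\Delta$. By Lemma 2.4, the sum in (2.1) has mean $O(kT\ell^2/\eta)$. □

### 2.1 Proof of the Crowding Lemma

We first smooth out the reflection at depth 0. Let
$$g(y)=\sqrt{y^2+\Delta^2},\qquad v_i=g(y_i),\qquad v=g(y^*)=\min_iv_i.$$
Note that $g'(0)=0$, $0\le g'\le1$ and $0\le g''\le1/g$. By Itô's formula,
$$dv_i=g'(y_i)\sigma_i\,dW_i+\alpha_i\,dt-g'(1)\,dD_i,\qquad 0\le\alpha_i\le\frac{\sigma^2}{2v_i}.$$
Let $j=j(t)$ be the lowest-numbered best arm. Applying Tanaka's formula $k-1$ times gives
$$dv=g'(y^*)\sigma_j\,dW_j+\alpha\,dt-dL,\qquad 0\le\alpha\le\frac{\sigma^2}{2v},$$
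where $L$ is continuous and non-decreasing.

Fix an arm $i$. Since $y_i(t)$ is uniform, $\mathbb E[1/v_i]=O(\ell)$. Itô's formula for $y_i^2$ and stationarity give $\mathbb E\int_0^TdD_i=\sigma_i^2T/2$. Below, $dM$ stands for stochastic integrals with bounded integrands, which have mean zero.

*Step 1: overtaking near arm $i$ is limited.* Put $r=v/v_i\in(0,1]$ and $\Psi=v^2/v_i\in(0,2]$. The first derivatives of $\Psi$ in $v$ and $v_i$ are $2r$ and $-r^2$. Its second-order Itô term is
$$\frac{d\langle v\rangle-2r\,d\langle v,v_i\rangle+r^2d\langle v_i\rangle}{v_i}\le\frac{4\sigma^2}{v_i}\,dt.$$
Therefore $d\Psi\le dM-2r\,dL+dD_i+5\sigma^2dt/v_i$. Since $\sigma^2T\ge1$, taking expectations gives
$$\mathbb E\int_0^Tr\,dL=O(\sigma^2T\ell). \tag{2.2}$$

*Step 2: a small gap has little quadratic variation.* Put $\Gamma=v_i-v\ge0$ and $h=\Delta(1-e^{-\Gamma/\Delta})$. Since $v\ge\Delta$, we have $e^{-\Gamma/\Delta}\le\Delta/(\Delta+\Gamma)\le r$. Hence
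$$dh\le dM+\frac{\sigma^2}{2v_i}\,dt+r\,dL-\frac1{2\Delta}e^{-\Gamma/\Delta}\,d\langle\Gamma\rangle.$$
Together with (2.2), this gives
$$\mathbb E\int_0^T\mathbf 1\{\Gamma\le\Delta\}\,d\langle\Gamma\rangle=O(\Delta\sigma^2T\ell). \tag{2.3}$$

*Step 3: separation converts variation into time.* Call arm $i$ *close* at time $t$ if $i\ne j(t)$ and $y_i\le y^*+\Delta$. A close arm has $\Gamma\le\Delta$.

If $i$ is close and $y^*<2\Delta/\eta$, then $y_i\le3\Delta/\eta$. This has probability at most $3\Delta/\eta$.

If $i$ is close and $y^*\ge2\Delta/\eta$, we use $1-g'(y)\le\Delta^2/(2y^2)$ to compare $\Gamma$ with $y_i-y_j$. The triangle inequality gives
$$\sqrt{d\langle\Gamma\rangle/dt}\ \ge\ \sigma\sqrt\eta-\sigma\Delta^2/(y^*)^2\ \ge\ \sigma\sqrt\eta/2.$$

By (2.3), arm $i$ is therefore close for expected time $O(T\Delta\ell/\eta)$. The number of arms with $|G_i|\le\Delta$ is at most twice the number of close arms, so the lemma follows. □

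## 3 The dynamic MAB problem with an adapted coupling

Let
$$H=(kz/\sigma)^{2/3},\qquad \rho=\sigma^2H=\frac{kz\sigma}{\sqrt H}=(kz\sigma^2)^{2/3}.$$
Our goal is regret $O(\rho)$. The assumption $k\sigma^2\le\ell^{-4}$ gives $z^4\rho=O(1)$. For small $\sigma$ it also gives $H(1+\rho)\le T$ and $b(H(1+\rho))<\frac12$.

The subroutine below is a form of successive elimination (Even-Dar et al., 2006), with a fixed threshold on cumulative scores.

**Definition 3.1.** A *race* of length $\tau$ among a set of *entrants* proceeds in sweeps. A sweep plays each surviving entrant once, in numerical order. The *score* of an arm is the sum of its depths observed in this race. After each sweep, every survivor whose score exceeds the smallest survivor's score by more than $4b(\tau)$ is dropped. The race ends after exactly $\tau$ rounds, possibly in mid-sweep.

**Algorithm 3.2.** *Begin each epoch by playing every arm once. Then repeat the following. Let the candidate have index $I$ and age $s$, and put $a=\rho+\max(I,0)$.*

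- *If $s>Ha$, play the candidate. We call this a probe.*
- *Otherwise, run a race of length $\tau=\lfloor Ha\rfloor$ among the arms $j$ with $x_j+b(s_j)\le I+8b(\tau)$.*

In the second case $\tau\ge s\ge1$, so $\tau\ge Ha/2$ and the candidate is an entrant. Plays in races update ages and last-seen depths as usual. For the analysis we let the last race of the epoch run to completion. It ends by time $2T$, and this only adds regret.

In an adapted coupling, the future of $y_i$ given $\mathcal F_t$ has the law of $\|y_i(t)+\sigma_iB\|$. The map $\|\cdot\|$ is 1-Lipschitz and vanishes at 0, so
$$\mathbb E[(y_i(t+s)-y_i(t))^2\mid\mathcal F_t]\le\sigma^2s,\qquad \mathbb E[y_i(t+s)^2\mid\mathcal F_t]\le y_i(t)^2+\sigma^2s. \tag{3.1}$$
These bounds also hold at bounded stopping times. It follows that
$$V(t)=y^*(t)^2-\sigma^2t$$
is a minimum of supermartingales, and hence a supermartingale.

Consider a race whose sweeps begin in rounds $t_1<t_2<\cdots$. The *ideal score* of arm $j$ after $c$ sweeps is $Q_j(c)=y_j(t_1)+\dots+y_j(t_c)$. Call the race *accurate* if, after each complete sweep, every arm played in that sweep has a score within $2b(\tau)$ of its ideal score. Call it *valid* if $I\le y^*(t_1)$. Validity is an $\mathcal F_{t_1}$-event.

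**Lemma 3.3** (The Race Lemma)**.** *Given $\mathcal F_{t_1}$, a race is accurate with probability at least $1-4ke^{-z^2/2}$. Moreover, there is a random variable $\Xi$ with $|\Xi|\le\tau$ such that:*

*(a) If the epoch is well-behaved and the race is accurate, then the regret of the race is at most $\Xi+16\,n\,b(\tau)$, where $n$ is the number of entrants.*

*(b) If the race is valid, then $\mathbb E[\Xi\mid\mathcal F_{t_1}]\le3\rho\tau+2H\delta$, where*
$$\delta=\mathbb E[V(t_1)-V(t_1+\tau)\mid\mathcal F_{t_1}]\ge0.$$

**Proof of Theorem 1.3.** With probability $1-O(\sigma^8)$, the epoch is well-behaved and all races are accurate. On this event all races are valid, by Claim 2.3. The regret is then at most the sum of the following:

- $k$, for the initial plays;
- the sum of $\Xi$ over the valid races;
- a *charge* of $4b(s)$ for each probe at age $s$, and of $16b(\tau)$ for each entrant of each race.

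Both the regret and $\sum|\Xi|$ are always at most $2T$. So the complementary event contributes only $O(\sigma^8T)$ to the expectation.

The races occupy disjoint intervals in $[0,2T]$ whose endpoints are stopping times. By optional stopping, $\mathbb E\sum\delta\le\mathbb E[V(0)-V(2T)]\le1+2\sigma^2T$. By Lemma 3.3(b), the sum of $\Xi$ over the valid races has mean $O(\rho T+H\sigma^2T)=O(\rho T)$.

It remains to bound the charges in a well-behaved epoch. Spread the charge of a probe over the preceding idle interval of that arm, and put $a'=s/H$. Spread the charge of an entrant over its race, and put $a'=a$. In both cases $a'\ge\rho$, and the rate of the charge is $O(z\sigma/\sqrt{Ha'})$.

On the interval concerned, the depth $y$ of the arm is at most $I+4b(s)$ for a probe and at most $I+9b(\tau)$ for an entrant. In both cases
$$y\le a'+9z\sqrt{\rho a'}\le6a'+5z^2\rho.$$
So either $y\le10z^2\rho$ or $a'\ge y/12$. Consequently
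$$\frac1{\sqrt{a'}}\le w(y):=\frac4{\sqrt y}+\frac{\mathbf 1\{y\le10z^2\rho\}}{\sqrt\rho}.$$

At any time an arm carries at most one charge of each kind. Since $y_i(t)$ is uniform, $\mathbb E\,w(y_i(t))\le8+10z^2\sqrt\rho=O(1)$. The expected total charge is therefore $O(kTz\sigma/\sqrt H)=O(\rho T)$. □

### 3.1 Proof of the Race Lemma

Write $b=b(\tau)$, and recall that $b<\frac12$.

**Accuracy.** The score of entrant $j$ minus its ideal score is an integral $\int\chi\,dy_j$. Here $\chi$ indicates the periods from the start of a sweep to the play of $j$ in that sweep. It is predictable, because the schedule of a sweep is known when the sweep starts.

By (1.2), except with probability $4e^{-z^2/2}$, both $\int\chi\,\sigma_j\,dW_j$ and $\sigma_j(W_j-W_j(t_1))$ stay in $[-b,b]$ during the race. In that case $y_j$ cannot travel from one boundary to the other, so at most one of $U_j,D_j$ grows. Integrating (1.1) up to its last point of growth shows that it grows by at most $b$. Thus $|\int\chi\,dy_j|\le2b$ throughout. A union bound over the entrants proves the first assertion.

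**Definition of $\Xi$.** We compare the race with a fictitious player who follows the smallest ideal score. The comparison is related to the "be the leader" argument of Kalai and Vempala (2005).

Let $S_c$ be the set of survivors at the start of sweep $c$, and let $m_c=\min_{j\in S_c}Q_j(c)$. Let $j_1$ be a best arm at time $t_1$. For $c\ge2$, take an arm of $S_c$ attaining $m_c$. Call it $j_c$ if at time $t_c$ it is no deeper than $j_{c-1}$; otherwise put $j_c=j_{c-1}$. Define
$$X(t_1)=y^*(t_1),\qquad X(t)=y_{j_c}(t)\quad\text{for }t_c<t\le t_{c+1}.$$
The arm $j_c$ is $\mathcal F_{t_c}$-measurable, and a change of arm never increases the depth. So $X(t)^2-\sigma^2t$ is a supermartingale, by (3.1).

For a round $t$ of the race, let $\underline t$ be the first round of the sweep containing $t$. This is a stopping time, since the length of a sweep is known when it starts. Define
$$\Xi=\sum_{t=t_1}^{t_1+\tau-1}\big(X(\underline t)-y^*(t)\big).$$

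**Proof of (a).** We show by induction that $j_c$ belongs to $S_c$ and attains $m_c$, and that
$$m_c\le X(t_1)+\dots+X(t_c). \tag{3.2}$$
For $c=1$ this holds because every best arm is an entrant, by Claim 2.3.

Suppose it holds for $c$, and sweep $c+1$ begins. By accuracy, the score of $j_c$ after sweep $c$ is at most $m_c+2b$, while all scores in $S_c$ are at least $m_c-2b$. So $j_c$ survives, and $m_{c+1}\le m_c+X(t_{c+1})$. Any arm $j\in S_{c+1}$ attaining $m_{c+1}$ satisfies $m_{c+1}\ge m_c+y_j(t_{c+1})$. Hence $y_j(t_{c+1})\le X(t_{c+1})$, so $j_{c+1}$ is such an arm. This completes the induction.

Now let $e$ be the last sweep in which a given entrant is played. It survived sweep $e-1$, so its score at that point was at most $m_{e-1}+6b$, where $m_0=0$.

Throughout the race, entrants have depth at most $I+9b$, and all arms have depth at least $I-b$. So the last play of this entrant adds at most $X(t_e)+10b$ to its score. By (3.2), its final score is at most
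$$X(t_1)+\dots+X(t_e)+16b.$$
Summing over the entrants gives $\sum_ty_{i_t}(t)\le\sum_tX(\underline t)+16nb$, which proves (a).

**Proof of (b).** All expectations here are conditional on $\mathcal F_{t_1}$. Put $y_0=y^*(t_1)$ and $A=y_0+\rho$. Validity gives $A\ge a\ge\tau/H$.

Fix a round $t$ of the race, and abbreviate $X=X(\underline t)$, $y^*=y^*(t)$ and $y=y_{j_1}(t)$. Since $V$ is a supermartingale,
$$\mathbb E(y^*)^2\ge y_0^2+\sigma^2(t-t_1)-\delta.$$
Both $\mathbb EX^2$ and $\mathbb Ey^2$ are at most $y_0^2+\sigma^2(t-t_1)$. As $y\ge y^*\ge0$, we obtain
$$\mathbb E[X^2-(y^*)^2]\le\delta,\qquad \mathbb E(y-y^*)^2\le\mathbb E[y^2-(y^*)^2]\le\delta.$$
Write $A-y^*=\rho+(y_0-y)+(y-y^*)$. By (3.1), $\mathbb E(A-y^*)^2\le3(\rho^2+\sigma^2\tau+\delta)$. Finally, the identity
$$2A(X-y^*)=X^2-(y^*)^2+(A-y^*)^2-(A-X)^2$$
gives
$$\mathbb E[X-y^*]\le\frac{4\delta+3\rho^2+3\sigma^2\tau}{2A}\le\frac{2H\delta}\tau+3\rho.$$
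Summing over the $\tau$ rounds proves (b). □

## 4 The lower bound for adapted couplings

The coupling keeps most arms in a pack that moves in lockstep, at distance $\Delta$ below one leading arm. From time to time a random arm is released from the pack and may overtake the leader. An algorithm must either keep paying to inspect the pack, or miss these events.

This dilemma is familiar from lower bounds for switching environments (Garivier and Moulines, 2011). The difficulty here is to create it, and to keep re-creating it, while every arm remains a Brownian motion.

Let $N$ be standard normal and $\psi(x)=\mathbb E(N-x)_+$. Put
$$J=\big\lfloor\min\{k/2,\ (k\sigma^2)^{-1/4}\}\big\rfloor,$$
and let $\zeta>0$ solve $J\psi(\zeta)=\zeta$. Gaussian tail estimates give $\zeta^2=\Theta(\log2J)=\Theta(\log\min\{k,\frac1{k\sigma^2}\})$. Define
$$\tau=\lceil(k\zeta/\sigma)^{2/3}\rceil,\qquad v=\sigma\sqrt\tau,\qquad\Delta=\zeta v,\qquad p=Jv^2/\Delta.$$
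Then $v=\Theta((k\sigma^2\zeta)^{1/3})$ and $p=O((k\sigma^2)^{1/12})$. By taking $c_0$ small, we may assume that $v$ is small, $\Delta\le\frac18$ and $p\le\frac12$.

### 4.1 The coupling

Particles $\theta_0,\dots,\theta_k$ move on the circle $\mathbb R/2\mathbb Z$ from independent uniform positions, and $\mu_i=\|\theta_i\|$ for $i\ge1$. Particle 0 is the *anchor*; it is not an arm. The *offset* of particle $i$ is $\theta_i-\theta_0$.

Each particle owns an independent Brownian noise of volatility $\sigma$. A particle is *free* when it follows its own noise. Unless stated otherwise, it follows the anchor's noise. Time is divided into *blocks* of length $2\tau$. The following three stages repeat forever.

1. **Merge.** Particles at the same position form a cluster, which follows the noise of its lowest-numbered member. Continue until only one cluster remains.
2. **Lift.** Free particle 1 until its offset equals $\Delta$. Declare arms $2,\dots,k$ *fresh*, and wait for the next block.
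3. **Trials.** Call the block now starting *ready*. With probability $1-p$ nothing happens in it. With probability $p$, a uniformly random fresh arm undergoes a *trial* and stops being fresh. After a block with a trial, free that arm until its offset lies in the arc $[-2\Delta,\Delta]$, and wait for the next block. Repeat this step until $J$ trials have occurred.

A trial is timed so that the anchor's visible motion says little about its outcome. Let $h(s)$ be the anchor's real-valued displacement $s$ time units into the block. Put
$$e(s)=\mathbb E_N\big(\sigma\sqrt s\,N-h(s)-\Delta\big)_+,$$
where the expectation is over $N$ only. This function is continuous and $e(0)=0$. Let $s^*$ be the first time at which $e(s)=\Delta/J$, or $\tau$ if that is earlier. In a trial, the chosen arm is free for the first $s^*$ time units of the block.

Let $\omega\in\mathbb R$ be the resulting offset. Given the anchor's path, $\omega$ is Gaussian with variance at most $v^2$, and
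$$\mathbb E[(\omega-\Delta)_+\mid h]=e(s^*)\le\Delta/J,\quad\text{with equality if }h(\tau)\le0. \tag{4.1}$$
Indeed, $h(\tau)\le0$ implies $e(\tau)\ge v\psi(\zeta)=\Delta/J$.

Every particle switches between noises at stopping times. By Lévy's characterization, each is a Brownian motion in the joint filtration. So the coupling is adapted.

**Claim 4.1.** *The expected fraction of ready blocks tends to a limit of at least $2/11$.*

*Proof.* The offsets regenerate at the first ready block of each Stage 3. We bound the mean length of each part of a cycle in units of $\Delta/\sigma^2$.

The ready blocks take mean time $2\tau J/p$, which is exactly 2 units. Waiting for blocks takes time at most $2\tau(J+1)$, which is at most 2 units.

A free offset has variance rate $2\sigma^2$. So it reaches an arc at distance $d$ in mean time at most $d/\sigma^2$. In particular, the lift takes at most 1 unit.

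Unconditionally, $\omega$ is a Brownian motion of variance rate $2\sigma^2$ stopped by time $\tau$. By convexity and optional stopping,
$$\mathbb E(-\omega-2\Delta)_+\le\sqrt2\,v\,\psi(\sqrt2\,\zeta)\le2\Delta/J.$$
Together with (4.1), this shows that the $J$ returns to the arc take at most 3 units in total.

For the merge, consider the sum of the squared lengths of the arcs between neighboring clusters. It never exceeds 4, and it has drift at least $4\sigma^2$ while two or more clusters remain. After Stage 3 it is at least $(2-3\Delta)^2\ge4-12\Delta$. So the merge takes at most 3 units. The same argument shows that the very first merge has finite mean length.

A cycle thus has mean length at most 11 units, of which 2 are ready. The renewal-reward theorem completes the proof. □

### 4.2 Proof of Theorem 1.4

Call a ready block *favorable* if the anchor stays in $[\frac14,\frac12]$ throughout it and $h(\tau)\le0$. The construction is invariant under rotations of the circle. So the anchor's position at the start of a fixed block is uniform and independent of whether the block is ready. As $v$ is small, a ready block is favorable with probability $\Omega(1)$.

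Condition on the history before a block, on the anchor's path in it, and on all coins and reward noise. Suppose the block is favorable. There are $F\ge k-J\ge k/2$ fresh arms, all at offset 0. Arm 1 has offset $\Delta$, and all other offsets lie in $[-2\Delta,\Delta]$. Let $S$ be the set of fresh arms that the algorithm would play in this block if no trial occurred. This set is determined by the conditioning.

*Case $|S|\ge F/2$.* With probability at least $\frac12$ there is no trial, and then each play of a fresh arm costs $\Delta$. The expected regret in the block is at least $k\Delta/8$.

*Case $|S|<F/2$.* With probability at least $p/2$, an arm outside $S$ undergoes a trial. By induction over the rounds of the block, the algorithm then sees the same observations as with no trial, and never plays that arm. So each of the last $\tau$ rounds costs at least $(\omega-\Delta)_+\mathbf 1\{\omega\le\frac12\}$.

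By (4.1), the Gaussian variable $\omega-\Delta$ has mean at most $\frac18$, and its positive part has mean $\Delta/J\ge v^2$. The event $\omega>\frac12$ contributes only $e^{-\Omega(1/v^2)}$ to the latter. So each of these rounds has expected cost at least $\Delta/(2J)$. The expected regret in the block is at least
$$\frac p2\cdot\tau\cdot\frac\Delta{2J}=\frac{\sigma^2\tau^2}4.$$

By Claim 4.1, the steady-state regret is therefore
$$\Omega\big(\min\{k\Delta/\tau,\ \sigma^2\tau\}\big)=\Omega\big((k\sigma^2\zeta)^{2/3}\big).\qquad\square$$

## 5 Extensions

The adaptedness assumption in Theorem 1.3 cannot be dropped. Without it the exponent changes again.

**Theorem 5.1.** *For every coupling, Algorithm 2.2 has steady-state regret $O(\sqrt{k\sigma^2\ell})$. If $k\sigma^2\log k$ is below a small constant, then there is a coupling on which every algorithm has steady-state regret $\Omega(\sqrt{k\sigma^2\log k})$.*

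*Proof.* In a well-behaved epoch, a play at age $s$ costs at most $4b(s)$, by Claim 2.3. The ages of all plays sum to at most $kT$. By the Cauchy–Schwarz inequality, the regret in the epoch is at most $k+4z\sigma T\sqrt k$.

For the lower bound, let $n=\lfloor k/2\rfloor$ and use blocks of length $2n$. Again put $\mu_i=\|\theta_i\|$. At the block endpoints, all $\theta_i$ agree with one real Brownian motion of volatility $\sigma$, started uniformly in $[0,2]$. Inside a block, $\theta_i$ is the linear interpolation plus a bridge, chosen as follows.

Let $E$ be the event that the midpoint of a Brownian bridge lies in the top $1/k$ of its distribution. A uniformly random *special* arm receives a bridge conditioned on $E$. All other arms share one independent bridge conditioned on the complement of $E$. These choices are independent across blocks. Marginally each arm receives an unconditioned bridge, so this is a coupling.

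Condition on everything except the identity of the special arm in the current block. With probability at least $\frac12$, the algorithm does not play that arm in the first $n$ rounds of the block.

Fix a round $s\in[n/2,n]$ of the block, and let $\xi$ be the special bridge minus the common bridge at time $s$. The common position $\theta$ is uniform modulo 2 and independent of $\xi$. So the expected regret in this round is at least
$$\tfrac12\,\mathbb E(\|\theta+\xi\|-\|\theta\|)_+\ \ge\ \tfrac18\,\mathbb E\|\xi\|\ \ge\ \tfrac18\,(\mathbb E\xi-\mathbb E\xi^2).$$

A bridge at time $s$ is $s/n$ times its midpoint, plus an independent centered Gaussian of variance $O(\sigma^2n)$. Hence $\mathbb E\xi=\Omega(\sigma\sqrt{k\log k})$ and $\mathbb E\xi^2=O(k\sigma^2\log k)$. These rounds make up at least a quarter of each block, which proves the bound. □

Finally, one need not know which kind of coupling is present. We run a bandit algorithm over restarted algorithms, as in Cheung et al. (2019).

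**Corollary 5.2.** *A single algorithm satisfies the upper bounds of Theorems 1.2, 1.3 and 5.1 simultaneously.*

*Proof.* We use the following result of Auer et al. (2002). With two actions, $m$ steps and any fixed table of payoffs in $[0,1]$, the algorithm Exp3 has expected total payoff within $O(\sqrt m)$ of the better action.

Let a step be an epoch. Let the two actions be Algorithms 2.2 and 3.2, and let the payoff be the average state played in the epoch. Both algorithms are deterministic and restart in each epoch, so the state paths fix the payoff table. Restart Exp3 every $m=\lceil\sigma^{-4}\rceil$ epochs. Its overhead is $O(\sigma^2)$ per round, and all our upper bounds were proved for each epoch separately. □
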